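# Finite Lags and the Forecast Loss in Fractional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when a panel with long memory is forecast from $p$ of its lags. The panel has a fixed number of series, is generated by finitely many fractional filters of arbitrary real orders with analytic short-run dynamics, and has a nonsingular spectral density away from frequency zero. Parameters are known, and the loss is the excess log determinant of the one-step error covariance. We prove that the loss is either $O(1/p)$ or asymptotic to $\kappa(\log p)^2/p$, and we give $\kappa$ in closed form. The second regime is impossible for a single series. It can arise when a fractionally cointegrated panel is pre-differenced by series-specific orders, even by the correct ones. For stationary panels in this regime, the log determinant of the covariance matrix of $n$ observations has a term $(\kappa/3)\log^3 n$, so that asymptotics of Fisher–Hartwig form fail.

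**Keywords.** Fractional integration, factor model, long memory, finite predictor, block Toeplitz determinant

**JEL-Classification.** C32, C38, C53

## 1 Introduction

Many macroeconomic forecasts use finitely many lags of a suitably differenced panel. Examples are vector autoregressions, the diffusion index forecasts of Stock and Watson (2002), and the factor-augmented error-correction model of Banerjee et al. (2014). Hartl (2020) proposes three factor models with fractional integration, finds that they often beat such benchmarks in US data, and suggests combining them. He also reports that fractional pre-differencing sometimes does much worse than a model in levels. These findings raise a question about the population. How much is lost by forecasting a fractional panel from $p$ lags, and how does the loss depend on the way memory is spread over series and factors?

For one stationary ARFIMA series of order $0<d<1/2$, the relative loss is asymptotic to $d^2/p$ (Inoue, 2002; see Babayan and Ginovyan, 2022, for a survey). Inoue et al. (2018) extend this to vector processes with a common order and leave the case of different orders open.

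The cumulated loss is the correction to Szegő's formula for a Toeplitz determinant. For scalar power singularities this correction is a multiple of $\log n$, the Fisher–Hartwig form (Widom, 1973). Basor et al. (2023) establish that form for matrix symbols with jumps, and note that the right matrix analogue of zeros and poles is unclear.

All of this points to a loss of order $1/p$. We show that there is a second regime. Consider any fixed number of series built from finitely many fractional filters, with analytic short-run dynamics and a nonsingular spectrum away from zero. With known parameters, the log determinant loss satisfies either
$$
\ell_p=O(1/p)\qquad\text{or}\qquad \ell_p\sim\kappa\,\frac{\log^2p}{p},\quad \kappa>0 .
$$
No other rate between these, and no slower rate, occurs. The constant $\kappa$ is computed from the orders of finitely many minors. The result covers stationary, nonstationary and over-differenced series, and every pattern of fractional cointegration within this class.

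The three models of Hartl (2020) belong to the first regime, in levels and in integer differences. Their combination can belong to the second, as can dynamic loadings with heterogeneous memory, which Wen and Hurvich (2026) study. In particular, fractional pre-differencing of a cointegrated panel can raise the loss by an unbounded factor. This complements Ammon et al. (2026), who show that differencing can make a factor undetectable. The squared logarithm in Song (2026) concerns a different resource, the number of states needed to approximate algebraic memory.

The proof borrows two classical ideas: the convex duality behind maximum entropy spectra (Burg, 1975), and the differentiation of a block Toeplitz determinant along a path of symbols (Widom, 1974). We combine them with barrier estimates for subharmonic functions and a Liouville argument in a complex scale parameter.

Section 2 sets up the model and defines $\kappa$. Section 3 states the theorem, section 4 applies it to factor models, and section 5 concludes. The proof is in appendix A.

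## 2 Fractional Factor Models

### 2.1 General Form

Let the $N$-dimensional series $y_t$ satisfy
$$
y_t=\sum_{k=1}^{k_0}C_k(L)\,\Delta_+^{-d_k}\varepsilon_t,\qquad t\ge1, \tag{1}
$$
where $\varepsilon_t$ is vector white noise with identity covariance and zero starting values, and $\Delta_+^{-d}$ is the type II fractional filter. With $z=e^{-i\lambda}$ and $\Delta=1-z$, put
$$
\Psi(z)=\sum_kC_k(z)\Delta^{-d_k},\qquad S(\lambda)=\Psi(z)\Psi(z)^* .
$$
We write $d\mu=d\lambda/2\pi$ on $[-\pi,\pi]$.

**Assumption 1 (Filters).** The $d_k$ are real. The matrices $C_k(z)$ are analytic in a neighbourhood of the closed unit disc.

**Assumption 2 (Rank).** $S(\lambda)$ is nonsingular for $0<|\lambda|\le\pi$.

Every series may thus respond to every shock through its own sum of ARFIMA filters. Assumption 2 holds whenever the panel contains an independent idiosyncratic component with a nonsingular spectrum.

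### 2.2 Forecast Loss

A forecast from $p$ lags has error $A(L)y_t$, where $A$ is a matrix polynomial of degree at most $p$ with $A(0)=I$. As $t\to\infty$, the error covariance tends to $\int ASA^*d\mu$, which may be infinite. Define
$$
\ell_p=\ell_p(S)=\min_A\,\log\det\int ASA^*d\mu-\int\log\det S\,d\mu, \tag{2}
$$
where the minimum is over filters with finite error covariance. Such filters exist for large $p$. The last term in (2) is the Szegő–Kolmogorov value for forecasts from the infinite past. The sequence $\ell_p$ is nonnegative and nonincreasing.

For integrable $S$, let $T_n(S)$ be the Gram matrix of the row polynomials of degree below $n$ under the inner product $\int fSg^*d\mu$. It is the block Toeplitz covariance matrix of $n$ observations of the stationary process. Taking Schur complements gives
$$
I_n(S):=\log\det T_n(S)-n\int\log\det S\,d\mu=\sum_{p<n}\ell_p . \tag{3}
$$

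### 2.3 Monodromy Exponents

Continuing $\Psi$ analytically once around $z=1$ gives
$$
\Psi^\sigma(z)=\sum_ke^{-2\pi id_k}C_k(z)\Delta^{-d_k},\qquad S^\sigma=\Psi^\sigma\Psi^{\sigma*}.
$$
Each $N\times N$ minor of $[\Psi,\Psi^\sigma]$ either vanishes identically or has exact order $|\lambda|^\omega$ at zero, for some real $\omega$. Let $\omega_j$ be the least order among the minors that take $j$ columns from $\Psi^\sigma$. Define
$$
\gamma_j=\omega_j-\omega_{j-1}\quad(j=1,\dots,N),\qquad \kappa=\frac1{2\pi^2}\sum_{j=1}^N\gamma_j^2 . \tag{4}
$$

Continuation preserves orders, so $\omega_N=\omega_0$ and $S^\sigma$ is nonsingular near zero. By the Cauchy–Binet formula for $\det(S+xS^\sigma)$, the $j$-th elementary symmetric function of the eigenvalues of $S^{-1}S^\sigma$ has order $|\lambda|^{2(\omega_j-\omega_0)}$. It is also comparable to the product of the $j$ largest eigenvalues. Hence all $\omega_j$ are finite, and
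$$
\text{the eigenvalues of }S^{-1}S^\sigma\text{ have exact orders }|\lambda|^{2\gamma_j},\qquad\textstyle\sum_j\gamma_j=0 . \tag{5}
$$

## 3 The Loss from Finite Lags

**Theorem 1 (Forecast loss).** *Under assumptions 1 and 2,*
$$
\lim_{p\to\infty}\frac{p\,\ell_p}{\log^2p}=\kappa .
$$
*If $\kappa=0$, then $\ell_p=O(1/p)$.*

For $N=1$, (5) gives $\kappa=0$, so the second regime is a multivariate effect. Its simplest instance is
$$
y_{1,t}=\varepsilon_{1,t},\qquad y_{2,t}=\Delta_+^{-d}\varepsilon_{1,t}+\varepsilon_{2,t},
$$
with a non-integer $d>0$. Here $\omega_0=\omega_2=0$ and $\omega_1=-d$. The panel therefore loses $(d^2/\pi^2)\log^2p/p$, although each series on its own loses only $O(1/p)$.

Summation in (3) yields the following.

**Corollary 1 (Determinants and longer horizons).** *Under assumptions 1 and 2, let $S$ be integrable and $\kappa>0$. Then*
$$
\log\det T_n(S)=n\int\log\det S\,d\mu+\Big(\frac\kappa3+o(1)\Big)\log^3n .
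$$
*The loss $\sum_{j=p}^{p+h-1}\ell_j$ of the joint forecast of the next $h$ observations from $p$ lags is asymptotic to $\frac\kappa3\{\log^3(p+h)-\log^3p\}$ as $p\to\infty$, uniformly in $h\ge1$.*

In particular, $\det T_n(S)$ is not asymptotic to $EG^nn^\Omega$ for any constants $E$, $G$, $\Omega$.

The proof of theorem 1 has two stages. The first evaluates the cumulated loss of a normal form up to an error $O(\log^2n)$. That error is as large as the total loss over the lags between $n$ and $2n$, so it does not yet determine $\ell_n$. The second stage shows that the error is essentially a bounded subharmonic function of a complex scale parameter. It is therefore asymptotically constant and drops out of $\ell_n$.

## 4 Implications for Macroeconomic Forecasting

Consider the model
$$
\Delta_+^{\delta_i}y_{i,t}=\sum_{j=1}^r\Lambda_{ij}f_{j,t}+u_{i,t},\qquad i=1,\dots,N. \tag{6}
$$
The $f_{j,t}$ are independent ARFIMA factors of orders $d_j>0$ with stable and invertible ARMA parts. The columns $\Lambda_j$ of $\Lambda$ are linearly independent. The vector $u_t$ is an independent stable VARMA process with an everywhere nonsingular spectrum. It collects the idiosyncratic errors and any $I(0)$ factors.

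The dynamic fractional factor model and the orthogonal fractional components model of Hartl (2020) have $\delta_i=0$. His model in fractional differences has $r=0$. Pre-differencing series $i$ by the order $k_i$ replaces $\delta_i$ by $\delta_i-k_i$. A forecast of the differenced series gives a forecast of the levels with the same error, and the last term in (2) is unchanged. The losses are therefore comparable. Put $O=\operatorname{diag}(e^{2\pi i\delta_1},\dots,e^{2\pi i\delta_N})$.

**Corollary 2 (Factor models).** *In model (6):*

1. *$\ell_p=O(1/p)$ if and only if $\operatorname{span}\{\Lambda_j:d_j\ge c\}$ is invariant under $O$ for every $c>0$.*
2. *If $[\Lambda,O\Lambda]$ has rank $2r>0$, then $\ell_p\sim\pi^{-2}\big(\sum_jd_j^2\big)\log^2p/p$.*

*Proof.* Let $S_0$ be the spectrum of the right side of (6). The eigenvalues in (5) are those of $S_0^{-1}O^*S_0O$. Up to bounded factors, the two quadratic forms are
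$$
\|v\|^2+\sum_j|\lambda|^{-2d_j}|\Lambda_j^*v|^2\qquad\text{and}\qquad\|v\|^2+\sum_j|\lambda|^{-2d_j}|\Lambda_j^*Ov|^2 .
$$
They are comparable if all the spans in part 1 are invariant. Otherwise, for some $c$, some $v$ makes the first form $o(|\lambda|^{-2c})$ and the second of order at least $|\lambda|^{-2c}$.

In part 2, take the $2r$ functionals $\Lambda_j^*v$ and $\Lambda_j^*Ov$ as coordinates, and complete them to a basis. Both forms are then diagonal up to bounded factors, and the nonzero exponents are $\pm d_j$. ∎

Part 1 covers all three models in levels and after any integer differencing. The rank condition of part 2 holds for generic loadings if $N\ge2r$ and the $\delta_i$ are distinct modulo one. This is the typical situation after pre-differencing a cointegrated panel with separately estimated orders.

Knowing the true orders does not remove the effect. Take $\delta_i=0$, $\Lambda_1=(0,1,1)'$ and $\Lambda_2=(1,1,-1)'$, with $d_1>d_2>0$ and $d_1-d_2$ not an integer. The three series have orders $d_2,d_1,d_1$. After differencing by exactly these orders, $\Lambda_1$ is an eigenvector of $O$, while $\Lambda_1,\Lambda_2,O^*\Lambda_2$ are independent. The argument above gives $\kappa=d_2^2/\pi^2$, although every differenced series is $I(0)$.

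The second regime also occurs without pre-differencing.

**Corollary 3 (Heterogeneous memory in the loadings).** *Let $y_{i,t}=b_i\Delta_+^{-d_i}\varepsilon_t+u_{i,t}$, with a scalar shock $\varepsilon_t$, all $b_i\ne0$, $d_1=\max_id_i>0$, and $u_t$ as in (6). Let $d^\sharp$ be the largest positive $d_i$ for which $d_1-d_i$ is not an integer, or zero if there is none. Then $\kappa=(d^\sharp)^2/\pi^2$.*

*Proof.* We have $\omega_0=\omega_N=-d_1$. The $2\times2$ minors of the common column and its continuation are $b_ib_j(e^{-2\pi id_j}-e^{-2\pi id_i})\Delta^{-d_i-d_j}$. The columns belonging to $u_t$ span $\mathbb C^N$ at $z=1$. Hence $\omega_j=-d_1-d^\sharp$ for $0<j<N$. ∎

## 5 Conclusion

Under assumptions 1 and 2, the loss from finite lags has two regimes, and an algebraic computation identifies the regime and the constant in the slower one. For cointegrated factor panels, levels and integer differences always give a loss $O(1/p)$, whereas series-specific fractional differences need not.

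The results hold for fixed $N$, known parameters and $p\to\infty$. We do not determine the constant in the first regime, and at short lag lengths the terms of order $1/p$ may dominate. Estimation error and a growing cross-section remain to be studied.

## A Proof of Theorem 1

Constants $C$ and $a$ may change from line to line. For positive definite matrices, $X\asymp Y$ means $C^{-1}Y\preceq X\preceq CY$. Complex coefficients are allowed throughout. For a real process this does not alter (2), because the least squares filter is real.

We use the matrix Fejér–Riesz theorem (Rosenblum, 1968): a trigonometric polynomial $W\succeq0$ of degree at most $p$ with $\det W\not\equiv0$ equals $A^*A$ on the circle, for a polynomial $A$ of degree at most $p$ that is invertible on $|z|<1$.

### A.1 A Local Formula and a Normal Form

Put $\phi(W,S)=\operatorname{tr}(WS)-\log\det(WS)-N$. This function is nonnegative and convex in $W$, and $\phi(W,\Phi G\Phi^*)=\phi(\Phi^*W\Phi,G)$. On compact sets of positive definite matrices, $\phi(W,G)\le C\|W-G^{-1}\|^2$.

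**Lemma 1.** *$\ell_p(S)=\min_W\int\phi(W,S)\,d\mu$, over trigonometric polynomials $W\succeq0$ of degree at most $p$. There is a minimizer with $\int\operatorname{tr}(WS)\,d\mu=N$.*

*Proof.* Let $A$ attain (2), with error covariance $V$. Then $W=A^*V^{-1}A$ has $\int\operatorname{tr}(WS)\,d\mu=N$. Jensen's formula gives $\int\log\det W\,d\mu\ge-\log\det V$, so $\int\phi\,d\mu\le\ell_p$.

Conversely, let $W$ have a finite integral, and factor $W=A^*A$ as above. Let $V$ be the error covariance of $A(0)^{-1}A$. Then $\int\log\det W\,d\mu=\log|\det A(0)|^2$ and
$$
\int\operatorname{tr}(WS)\,d\mu=\operatorname{tr}\big(A(0)VA(0)^*\big)\ge N+\log\det V+\log|\det A(0)|^2 .
$$
Hence $\int\phi\,d\mu\ge\ell_p$. ∎

Let $\zeta=(1-z)/(1+z)$, which equals $i\tan(\lambda/2)$ on the circle. For a large integer $j_0$, put
$$
s=\sum_{j=1}^{j_0}(\Delta/2)^j=\zeta\,\big(1-(\Delta/2)^{j_0}\big).
$$
The polynomial $s/\Delta$ has no zero on the closed disc. Thus $s^\alpha=\Delta^\alpha h(z)$, with $h$ analytic near the closed disc.

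Let $\mathfrak F$ be the field of quotients of finite sums $\sum\zeta^{\alpha_j}h_j(\zeta)$, with real $\alpha_j$ and $h_j$ analytic at zero, regarded as functions of $\log\zeta$. A nonzero $f\in\mathfrak F$ satisfies $f=c\,\zeta^{\operatorname{ord}f}(1+O(|\zeta|^\eta))$ for some $\eta>0$, *uniformly in $\arg\zeta$*. Up to any prescribed order, it agrees with a finite combination of powers of $\zeta$. The automorphism $f^\sigma(\zeta)=f(e^{2\pi i}\zeta)$ preserves orders.

**Lemma 2.** *After reordering the series, and for large $j_0$,*
$$
S=\Phi G\Phi^*,\qquad\Phi=\Phi(s)=K(s)\,s^{\theta},
$$
*with the following properties.*

1. *$\theta$ is real and diagonal. $K$ is unit lower triangular, and its entries are finite combinations of nonnegative powers of $s$.*
2. *$G$ is continuous and positive definite on the circle, and $\|G'(\lambda)\|\le C|\lambda|^{\eta-1}$ for some $\eta\in(0,1/2)$.*
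3. *The singular values of $M=\Phi^{-1}\Phi^\sigma$ have orders $|s|^{\gamma_j}$.*
4. *If $s'=s(1+O(|s|^{j_0}))$, then $\Phi(s)^{-1}\Phi(s')=I+O(|s|^2)$.*

*Proof.* Apply Gaussian elimination to $\Psi$ over $\mathfrak F$, always choosing a pivot of least order. This gives $\Psi=K_0\zeta^\theta Q$, where $K_0$ is unit lower triangular, all entries of $K_0$ and $Q$ have nonnegative order, and the limit of $Q$ at zero has rank $N$.

Changing $K_0$ by $O(\zeta^j)$ changes $K_0\zeta^\theta$ by a right factor $I+O(\zeta^2)$, once $j$ exceeds the range of $\theta$ by two. We may therefore truncate the entries of $K_0$ and replace $\zeta$ by $s$. The same observation proves property 4.

Now $\tilde Q=\Phi^{-1}\Psi$ has entries of nonnegative order and a limit of rank $N$. Property 2 for $G=\tilde Q\tilde Q^*$ follows from Cauchy's estimate near zero and from assumption 2 elsewhere. Near zero, $S\asymp\Phi\Phi^*$ and $S^\sigma\asymp\Phi^\sigma\Phi^{\sigma*}$, so (5) gives property 3. ∎

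The entries of $\Phi^{-1}$ are also finite combinations of powers of $s$. The $L^2$ modulus of continuity of $G^{-1}$ is $O(h^{1/2+\eta})$. Its Fejér mean $F$ of degree $\lfloor p/2\rfloor$ therefore satisfies
$$
F\asymp I,\qquad\int\|F-G^{-1}\|^2d\mu\le Cp^{-1-2\eta}. \tag{7}
$$

### A.2 Localization

**Lemma 3.** *Let $\alpha$ be real and $k\ge0$ an integer. The following hold uniformly for bounded $\alpha$.*

1. *There is an $a$ such that for every $b$ the following is true for large $C$. For large $n$, $\sqrt n\le m\le n$ and $\rho=C\log n/m$, there is a polynomial $g$ of degree at most $m$ with $|g|\le n^a|\Delta|^k$ on the circle and $|g-s^\alpha|\le n^{-b}$ for $|\lambda|\ge\rho$. There is also a trigonometric polynomial $0\le\chi\le1$ of degree at most $m$, with $\chi\ge1-n^{-b}$ for $|\lambda|\le\rho$ and $\chi\le n^{-b}$ for $|\lambda|\ge3\rho$.*
2. *If $\alpha\le-1$, there is a polynomial $g$ of degree at most $n$ with $|gs^{-\alpha}-1|\le C/(1+n|\lambda|)$.*

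*Proof.* Let $e(z)=\{(1+z+\dots+z^{q-1})/q\}^{2\nu}$. Then $|e|\le1$ on the disc and $|e|\le(\pi/(q|\lambda|))^{2\nu}$ on the circle. For $\beta\ge1$, define the polynomial
$$
g_\beta(z)=c^{-1}\int_0^1v^{\beta-1}e(1-v\Delta)\,dv,\qquad c=\int_0^2v^{\beta-1}e(1-v)\,dv .
$$
Since $e\ge0$ on $[-1,1]$ and $e(x)\ge x^{2\nu q}$ on $[0,1]$, we have $|g_\beta|\le c^{-1}\le C(\nu q)^\beta$. Moreover,
$$
\Delta^\beta g_\beta=c^{-1}\int_0^\Delta w^{\beta-1}e(1-w)\,dw,
$$
which equals one at $z=-1$. Integrating along the circle from that point gives
$$
|\Delta^\beta g_\beta-1|\le C(\nu q)^\beta\int_{|\lambda|}^\pi v^{\beta-1}\Big(\frac\pi{qv}\Big)^{2\nu}dv . \tag{8}
$$

For part 1, write $s^\alpha=\Delta^{k'}\Delta^{-\beta}h$ with an integer $k'\ge k$ and $\beta\ge1$. Let $\nu$ be a large multiple of $\log n$, rounded up, and let $q=\lfloor m/(4\nu)\rfloor$. Take for $g$ the product of $\Delta^{k'}g_\beta$ and a Taylor polynomial of $h$ of degree $O(\log n)$. By (8), the claim holds when $\rho\ge9/q$. For $\chi$, convolve the indicator of $[-2\rho,2\rho]$ with $|e|^2/\int|e|^2d\mu$, and use $\int|e|^2d\mu\ge1/(m+1)$.

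For part 2, take $\beta=-\alpha$, a fixed $\nu\ge\beta+1$, $q=\lfloor n/(4\nu)\rfloor$, and a Taylor polynomial of $h$ of degree $\lfloor n/2\rfloor$. Use (8) for $|\lambda|\ge1/q$ and the bound on $|g_\beta|$ otherwise. ∎

**Lemma 4.** *Let $S=\Phi(e^ts)G\Phi(e^ts)^*$, with $\Phi$ and $G$ satisfying properties 1 and 2, and with $\operatorname{Re}t$ bounded. For each $a$ there is a $C$ such that the following holds for large $p$ and $\sqrt p\le m\le p/4$. If $W_1\succeq0$ has degree at most $p$ and $\int\operatorname{tr}(W_1S)\,d\mu\le p^a$, then*
$$
\ell_{p+m}(S)\le\int_{|\lambda|\le C\log p/m}\phi(W_1,S)\,d\mu+Cp^{-1-\eta}.
$$

*Proof.* Apply lemma 3 with $n=p$ to the entries of $\Phi^{-1}$, taking $k$ so large that $\Delta^k\Phi$ is bounded. Call the resulting matrix polynomial $Y$, and put $W_2=Y^*FY$. Then $\operatorname{tr}(W_2S)\le p^{a'}$, with $a'$ independent of $b$. For large $b$, we also have $\|Y\Phi-I\|\le p^{-2}$ on $|\lambda|\ge\rho$. By (7),
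$$
\int_{|\lambda|\ge\rho}\phi(W_2,S)\,d\mu\le Cp^{-1-2\eta}.
$$

The polynomial $W=\chi W_1+(1-\chi)W_2$ has degree at most $p+m$, and
$$
\phi(W,S)\le\begin{cases}\phi(W_1,S)+(1-\chi)\operatorname{tr}(W_2S)-N\log\chi,&|\lambda|\le\rho,\\ \phi(W_1,S)+\phi(W_2,S),&\rho<|\lambda|<3\rho,\\ \phi(W_2,S)+\chi\operatorname{tr}(W_1S)-N\log(1-\chi),&|\lambda|\ge3\rho .\end{cases}
$$
The middle line follows from convexity. The other two use $W\succeq\chi W_1$ and $W\succeq(1-\chi)W_2$. Integrate, take $b$ large, and apply lemma 1. ∎

**Lemma 5.** *Let $k\ge1$ be an integer and $S_0=|s|^{2k}\Phi\Phi^*$. If $p\,\ell_p(S_0)/\log^2p$ converges, then $p\,\ell_p(S)/\log^2p$ has the same limit.*

*Proof.* Constant factors do not affect the loss. Let $S',S''$ be $S$ and $p^{2k}S_0$ in either order. Then
$$
w^{-1}S''\preceq S'\preceq wS'',\qquad w=C_1\max(|p\Delta|,|p\Delta|^{-1})^{2k}.
$$
Take $m=\lfloor p/\sqrt{\log p}\rfloor$. Let $\rho\asymp\log^{3/2}p/p$ be the half-width of the arc in lemma 4, for $a=4k+1$.

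The trigonometric polynomial $\psi=C_1^{-1}|p\Delta|^{2k}(p\rho)^{-4k}$ has degree $k$. It satisfies $\psi w\le1$ on that arc and $\psi w\le(2p)^{4k}$ everywhere. If $W$ is optimal for $S''$, then on the arc
$$
\phi(\psi W,S')\le\phi(W,S'')+N\log(w/\psi).
$$
The last term integrates to $O(\rho\log(p\rho))$. Lemma 4 gives
$$
\ell_{p+k+m}(S')\le\ell_p(S'')+o(\log^2p/p).
$$
The claim follows because $m=o(p)$ and the losses are monotone. ∎

Replacing $\theta$ by $\theta+kI$ leaves $M$ unchanged. In sections A.3 and A.4 we may therefore assume $\theta\succeq0$ and $G=I$. We study the bounded weights
$$
S_t=\Phi(e^ts)\Phi(e^ts)^*,\qquad t\in\mathbb C .
$$
Uniformly for bounded $\operatorname{Re}t$,
$$
T_n(S_t)\succeq n^{-a}I,\qquad\ell_p(S_t)\le C\log^2p/p \tag{9}
$$
for large $n$ and $p$. The first bound holds because a polynomial of degree below $n$ has at most the fraction $1/\pi$ of its squared $L^2$ norm on $|\lambda|\le1/n$. The second is lemma 4 with $W_1=I$.

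### A.3 First Stage: The Cumulated Loss

From here on, $L=\log n$.

**Lemma 6.** *Let $u$ be subharmonic on $\{\operatorname{Im}\xi>0,\ |\xi|<\xi_0\}$, with $u\le C(L+|\log|\xi||)$, and let $\rho\ge1/n$. Suppose that its boundary values are at most $\beta(x)+\epsilon$ on $(\rho,\xi_0)$ and at most $\gamma\log|x|+C$ on $(-\xi_0,-\rho)$. Here $\epsilon\ge0$ and $|\gamma|+|\beta|+|x\beta'|+|x^2\beta''|\le C$. Then, for $2\rho\le x\le\xi_0/2$ and $0<h\le n^{-3}$,*
$$
u(x+ih)\le\beta(x)+\epsilon+h\Big\{\frac{\gamma\log x}{\pi x}+C'\Big(L+\frac1x+\frac{L\rho}{x^2}\Big)\Big\}.
$$

*Proof.* Let $\tilde\beta(v)$ equal $\beta(v)$ on $(\rho,\xi_0)$, $C$ on $(-\xi_0,-\rho)$, a large multiple of $L+|\log|v||$ on $[-\rho,\rho]$, and zero elsewhere. By the maximum principle, which tolerates logarithmic growth at the origin, $u-\epsilon$ is at most the sum of three harmonic functions:

- $(\gamma/\pi)\arg\xi\,\log|\xi|$, which gives the leading term;
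- $C'L$ times the harmonic measure of the semicircle, which contributes $O(hL)$;
- the half-plane Poisson integral of $\tilde\beta$.

The Poisson integral exceeds $\beta(x)$ by
$$
\frac h\pi\int\frac{\tilde\beta(v)-\beta(x)}{(v-x)^2+h^2}\,dv .
$$
On $|v-x|\le x/4$, the linear Taylor term integrates to zero and the remainder contributes $O(h/x)$. The rest of the line contributes $O(h/x+hL\rho/x^2)$. ∎

**Proposition 1.** *Uniformly in $y\in\mathbb R$,*
$$
I_n(S_{iy})=\frac\kappa3\log^3(n/L)+O(L^2).
$$

*Proof.* We write $s$ for $e^{iy}s$. The bounds on elements of $\mathfrak F$ are uniform in the argument, so no constant depends on $y$.

For $0\le\tau\le1$, let $\Phi=K(s)s^{\tau\theta}$, $S=\Phi\Phi^*$, $T=T_n(S)$ and $I_n(\tau)=I_n(S)$. Lemma 3 and the first bound in (9) hold uniformly in $\tau$. We compute $I_n'(\tau)$ and integrate.

*Step 1: the starting point.* Let $\tau=0$. For a row polynomial $f$, split $fK$ into its terms of degree below $n$ and the remainder. This gives $T=BB^*+HH^*$, where
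$$
\det B=1,\qquad\|B^{-1}\|\le\|K^{-1}\|_\infty,\qquad\|H\|_{HS}^2\le\sum_jj\|K_j\|_{HS}^2 .
$$
Here $K_j$ are the Taylor coefficients of $K$ in $z$. They are $O(j^{-1-c})$ for some $c>0$. Hence $I_n(0)=O(1)$.

*Step 2: passing to an autoregressive weight.* Let $(f_j)$ be an orthonormal basis of the row polynomials of degree below $n$ for the weight $S$, and put $\mathcal K=\sum_jf_j^*f_j$. Then $\int\operatorname{tr}(\mathcal KX)\,d\mu=\operatorname{tr}(T^{-1}T_n(X))$. Since $\partial_\tau S=2\log|s|\,\Phi\theta\Phi^*$,
$$
I_n'(\tau)=2\int\log|s|\,\operatorname{tr}\{\theta(\Phi^*\mathcal K\Phi-nI)\}\,d\mu . \tag{10}
$$

Fix a large $b$. Lemma 3 with $m=n$ gives a polynomial $Y$ with $\|Y-\Phi^{-1}\|\le n^{-b}$ for $|\lambda|\ge\rho=CL/n$. Put $W=Y^*Y+n^{-b}I$. Then
$$
n^{-b}I\preceq W\preceq n^aI,\qquad\Phi^*W\Phi=I+O(n^{-b})\quad\text{for }|\lambda|\ge\rho. \tag{11}
$$
Here and below, the exponents $a$ do not depend on $b$. Let $\tilde T$ and $\tilde{\mathcal K}$ belong to the weight $W^{-1}$, and put $E=\Phi^*\tilde{\mathcal K}\Phi-nI$. We claim that
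$$
I_n'(\tau)=2\int_{|\lambda|>2\rho}\log|s|\,\operatorname{tr}(\theta E)\,d\mu+O(L^2). \tag{12}
$$

On $|\lambda|\le2\rho$, each $e^{-ij\lambda}$ with $j<n$ agrees with its Taylor polynomial in $\lambda$ of degree $O(L)$, up to any prescribed power of $1/n$. So if $X$ is supported on this arc and bounded by a power of $n$, then $T_n(X)$ is within $n^{-b}$ of a matrix of rank $O(L)$.

The eigenvalues of $T^{-1}T_n(1_{|\lambda|\le2\rho}S)$ lie in $[0,1]$, and all but $O(L)$ of them are negligible. Hence $\int_{|\lambda|\le2\rho}\operatorname{tr}(\mathcal KS)\,d\mu=O(L)$. Since $\|\mathcal K\|\le n^a$, the part $|\lambda|\le n^{-a-1}$ of (10) is $O(1)$. Elsewhere $|\log|s||\le CL$. The whole arc thus contributes $O(L^2)$ to (10).

Off the arc, split $\partial_\tau S$ according to the sign of $\log|s|$. This produces two Toeplitz matrices $X\succeq0$, each bounded by $CL\,T$ and by $CL\,\tilde T$. By (11), $\tilde T-T$ is within $O(n^{-b})$ of a matrix of rank $O(L)$. Also $T,\tilde T\succeq n^{-a}I$. Therefore $X^{1/2}(T^{-1}-\tilde T^{-1})X^{1/2}$ has norm $O(L)$ and is within $n^{-2}$ of a matrix of rank $O(L)$. Its trace is $O(L^2)$, which proves (12).

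*Step 3: $E$ as a normal derivative.* Factor $W=A^*A=R^*R$ on the circle. Here $A$ is a polynomial in $z$ that is invertible on $|z|\le1$, and $R$ is a polynomial in $1/z$ that is invertible on $1\le|z|\le\infty$. Both have degree at most $n$. The Christoffel–Darboux formula (Delsarte et al., 1978) reads
$$
(1-|z|^2)\tilde{\mathcal K}=A^*A-|z|^{2n}R^*R .
$$
To verify it, note that $\Theta=z^nRA^{-1}$ is inner of degree $nN$. The isometry $f\mapsto fA^{-1}$ maps the row polynomials of degree below $n$ onto $H^2\ominus H^2\Theta$, whose reproducing kernel on the diagonal is $(I-\Theta^*\Theta)/(1-|z|^2)$.

With $\partial_r$ the radial derivative, it follows that on the circle
$$
\tilde{\mathcal K}=nW+\tfrac12\partial_r(R^*R-A^*A).
$$

Let $v$ be a bounded holomorphic matrix function of $\log\zeta$, for small $|\zeta|$, with $N$ rows and $v^*v\succeq cI$. Let $P_v$ be the orthogonal projection on its range. The functions
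$$
u^{\rm out}=\log\det(v^*\Phi^*R^*R\Phi v),\qquad u^{\rm in}=\log\det(v^*\Phi^*A^*A\Phi v)
$$
are subharmonic. In $\partial_r(u^{\rm out}-u^{\rm in})$, the derivatives of $\Phi v$ cancel. Thus (11) gives
$$
2\operatorname{tr}(P_vE)=\partial_ru^{\rm out}-\partial_ru^{\rm in}+O(1),\qquad|\lambda|>2\rho. \tag{13}
$$

*Step 4: barriers.* Let $2\rho<|\lambda|\le\lambda_1$, with $\lambda_1$ small and fixed, and put
$$
\varepsilon(\lambda)=L+1/|\lambda|+L\rho/\lambda^2 .
$$
In the variable $\zeta$, the interior and the exterior of the disc are half-planes. We apply lemma 6 to a half-disc in each, with the side containing $\lambda$ as the positive axis. Both functions are at most $CL$, by the maximum principle for $A$ and $R$.

On the near side, their boundary values are $\beta+O(n^{-b})$, with $\beta=\log\det(v^*v)$. Cauchy's estimate gives the required bounds on $\beta'$ and $\beta''$. On the far side, $u^{\rm in}\le C$.

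Continuation through the exterior takes $\Phi v$ to $\Phi\hat v$ on the far side, where
$$
\hat v=Mv^\sigma\quad\text{if }\lambda>0,\qquad\hat v=(M^{-1}v)^{\sigma^{-1}}\quad\text{if }\lambda<0,
$$
and $M=\Phi^{-1}\Phi^\sigma$. Suppose that $\det(\hat v^*\hat v)\le C|s|^{2\gamma}$. Lemma 6 then applies to $u^{\rm out}$ with $2\gamma$ in place of $\gamma$.

Take $h=n^{-b/2}$. Within this distance of the boundary point, the second derivatives of $u^{\rm out}$ and $u^{\rm in}$ are at most $n^a$, by the inequalities of Bernstein and Cauchy. For large $b$, the difference quotients therefore equal the normal derivatives up to $O(1)$. Converting from $|\zeta|=|\tan(\lambda/2)|$ to $\lambda$, we obtain from (13)
$$
\operatorname{tr}(P_vE)\le\frac{\gamma\log|\lambda|}{\pi|\lambda|}+C\varepsilon(\lambda). \tag{14}
$$

For $v=I$, both functions are harmonic and $|\det M|=1$. By the lower bound in (11), the same argument applies to their negatives. Thus
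$$
\operatorname{tr}E\ge-C\varepsilon(\lambda). \tag{15}
$$
For constant unit vectors $v$, (14) holds with $\gamma=-C$. Together with (15), this yields
$$
\|E\|\le C\big(|\log|\lambda||/|\lambda|+\varepsilon(\lambda)\big). \tag{16}
$$

For $|\lambda|>\lambda_1$, use constant unit vectors and $v=I$ on half-discs of fixed radius around the point. The boundary values are $O(n^{-b})$ on the whole diameter. Only the semicircle contributes, so $\|E\|\le CL$.

*Step 5: choice of $v$.* We have $M=s^{-\tau\theta}M_0s^{\tau\theta}e^{2\pi i\tau\theta}$, with $M_0=K^{-1}K^\sigma$. Apply Gaussian elimination to $M$ with pivots of least order. There are finitely many pivot sequences. Each is admissible on a closed interval of values of $\tau$, defined by linear inequalities. We can thus split $[0,1]$ into finitely many closed intervals, each with a fixed pivot sequence.

On such an interval, the elimination factors are conjugates by $s^{\tau\theta}$ of fixed factors of $M_0$. This gives
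$$
MV^\sigma=U\Gamma,\qquad U=s^{-\tau\theta}U_0s^{\tau\theta},\qquad V=s^{-\tau\theta}V_0s^{\tau\theta}.
$$
Here $U_0$ and $V_0$ do not depend on $\tau$ and have determinant one. The entries of $U$ and $V$ have nonnegative order throughout the interval. Hence $U$, $V$ and their inverses are uniformly bounded for small $|s|$.

The matrix $\Gamma$ holds the pivots. Its column $k$ has a single nonzero entry, in a row that we call $\bar k$. The order $\gamma_k(\tau)$ of this entry is affine in $\tau$, with
$$
\gamma_k'(\tau)=\theta_k-\theta_{\bar k}. \tag{17}
$$
The $\gamma_k(\tau)$ are the orders of the singular values of $M$, and they sum to zero. The function $\sum_k\gamma_k(\tau)^2$ is therefore continuous on $[0,1]$. It equals zero at $\tau=0$ and $2\pi^2\kappa$ at $\tau=1$.

Let $\delta(\tau)$ be the distance from $\tau$ to the ends of its interval. If $\theta_j\ne\theta_k$, the order of a nonzero entry $(j,k)$ of $U$ or $V$ is a nonconstant, nonnegative affine function of $\tau$. It is thus at least $c\,\delta(\tau)$.

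Let $J$ be a level set of $k\mapsto\theta_k$, with coordinate projection $P_J$. Take for $v$ the columns $J$ of $V$ if $\lambda>0$, and the columns $J$ of $U$ if $\lambda<0$. Then $P_v=P_J+O(|\lambda|^{c\delta(\tau)})$. Inequality (14) holds with
$$
\gamma=\gamma_J^+=\sum_{k\in J}\gamma_k\quad(\lambda>0),\qquad\gamma=\gamma_J^-=-\sum_{k:\,\bar k\in J}\gamma_k\quad(\lambda<0).
$$
Using (16), we get an upper bound for each $\operatorname{tr}(P_JE)$. The leading terms of these bounds sum to zero over $J$, so (15) turns them into equalities:
$$
\operatorname{tr}(P_JE)=\frac{\gamma_J^\pm\log|\lambda|}{\pi|\lambda|}+O\Big(\varepsilon(\lambda)+|\lambda|^{c\delta(\tau)-1}|\log|\lambda||\Big). \tag{18}
$$

*Step 6: integration.* Insert (18) into (12), with $\log|s|=\log|\lambda|+O(1)$. The term $\varepsilon(\lambda)$ and the range $|\lambda|>\lambda_1$ contribute $O(L^2)$. After integration over $\tau$, the other error is at most
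$$
C\int_0^L\!\!\int_0^1x^2e^{-c\delta(\tau)x}\,d\tau\,dx=O(L^2).
$$
By (17), the leading term of $I_n'(\tau)$ is
$$
\frac1{\pi^2}\int_{2\rho}^{\lambda_1}\frac{\log^2\lambda}\lambda\,d\lambda\;\sum_k\gamma_k(\theta_k-\theta_{\bar k})=\frac{\log^3(n/L)}{3\pi^2}\sum_k\gamma_k\gamma_k'+O(L^2).
$$
Integrating over $\tau$ and adding step 1 proves the proposition. ∎

### A.4 Second Stage: The Loss at a Given Lag

**Lemma 7.** *For real $x$, uniformly for bounded $x$ and $\operatorname{Re}t$,*
$$
I_n(S_{t+x})=I_{\lfloor ne^{-x}\rfloor}(S_t)+O(1).
$$

*Proof.* For large $p$, put $q=\lfloor e^{-x}(p-2p^{9/10})\rfloor$. Let $W=A^*A$ be optimal for $S_t$ at degree $q$. By (9), the coefficients of $A$ are at most $p^a$.

Define $\lambda'$ by $\tan(\lambda'/2)=e^x\tan(\lambda/2)$, so that $\lambda'=e^x\lambda+O(\lambda^3)$. For $j\le q$, write $e^{-ij\lambda'}=z^{\lfloor je^x\rfloor}h_j(z)$. The $h_j$ are analytic and uniformly bounded on $|z-1|\le p^{-1/3}$. Replace them by their Taylor polynomials at $z=1$ of a large fixed degree.

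This yields a polynomial $\tilde A$ of degree at most $p-p^{9/10}$, bounded by a power of $p$, with
$$
\|\tilde A^*\tilde A(\lambda)-W(\lambda')\|\le p^{-2}\qquad\text{for }|\lambda|\le p^{-4/5}.
$$
On this arc, $W_1=\tilde A^*\tilde A+p^{-2}I$ lies between $W(\lambda')$ and $W(\lambda')+2p^{-2}I$.

By property 4 of lemma 2, $S_{t+x}(\lambda)$ and $S_t(\lambda')$ bound each other up to factors $1+O(\lambda^2)$. Also $d\lambda/d\lambda'=e^{-x}(1+O(\lambda^2))$. Hence
$$
\int_{|\lambda|\le p^{-4/5}}\phi(W_1,S_{t+x})\,d\mu\le e^{-x}\ell_q(S_t)+O(p^{-8/5}).
$$
Lemma 4 with $m=\lfloor p^{9/10}\rfloor$ gives $\ell_p(S_{t+x})\le e^{-x}\ell_q(S_t)+O(p^{-1-\eta})$.

Sum over $p<n$ and compare with an integral, using monotonicity. The change of variable from $p$ to $q$ has derivative $e^{-x}(1+O(p^{-1/10}))$, and the resulting error is summable by (9). This proves one inequality. The other follows on replacing $(t,x)$ by $(t+x,-x)$. ∎

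*Proof of the limit in theorem 1.* For $t\in\mathbb C$, define
$$
u_n(t)=\frac{I_n(S_t)-\frac\kappa3\log^3(n/L)}{L^2}+\kappa\operatorname{Re}t .
$$
The determinant of $T_n(S_t)$ is the squared norm of the wedge product of the rows of $z^j\Phi(e^ts)$, $j<n$. This wedge product is holomorphic in $t$. Moreover, $\int\log\det S_t\,d\mu$ is affine in $\operatorname{Re}t$. Thus $u_n$ is smooth and subharmonic.

By proposition 1 and lemma 7, there is a $C_0$, *independent of $r$*, such that $|u_n|\le C_0$ on $|t|\le r^2$ for all $n\ge n_0(r)$. By Jensen's formula, the mass of $\nabla^2u_n$ on $|t|\le2r$ is $O(1/\log r)$.

Let $g\ge0$ be smooth and supported in $(-1,1)$, with $\int g=1$. The potential
$$
H(t)=\frac1{2\pi}\int g'(x)\log|t-x|\,dx
$$
is bounded. Since $\int g'=0$, it satisfies $H=O(|t|^{-1})$ and $\nabla H=O(|t|^{-2})$ at infinity. Let $\chi$ be a smooth cutoff at scale $r$, equal to one on $|t|\le r$ and supported in $|t|\le2r$. Green's formula gives
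$$
\int u_n(x)g'(x)\,dx=\iint\chi H\,\nabla^2u_n-\iint u_n\,(H\nabla^2\chi+2\nabla\chi\cdot\nabla H)=O(1/\log r)+O(1/r).
$$
As $r$ is arbitrary, the left side tends to zero.

On the real axis, lemma 7 gives $I_n(S_x)=\int_0^{ne^{-x}}\ell_{\lfloor q\rfloor}(S_0)\,dq+O(1)$. Integration by parts therefore yields
$$
\int g(x)\,ne^{-x}\,\ell_{\lfloor ne^{-x}\rfloor}(S_0)\,dx=(\kappa+o(1))L^2 .
$$
If $g$ is supported in $(0,\epsilon)$, monotonicity gives $e^{-\epsilon}n\ell_n(S_0)\le(\kappa+o(1))L^2$. If it is supported in $(-\epsilon,0)$, it gives $e^{\epsilon}n\ell_n(S_0)\ge(\kappa+o(1))L^2$. Hence $n\ell_n(S_0)/L^2\to\kappa$, and lemma 5 transfers the limit to $S$. ∎

### A.5 The Case $\kappa=0$

Return to $S=\Phi G\Phi^*$ from lemma 2. If $\kappa=0$, the entries of $M$ and $M^{-1}$ have nonnegative order. The same then holds for $(\Phi^{-1})^{\sigma^j}\Phi$ for every $j\ge0$, since this is a product of continuations of $M^{-1}$.

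Write $\Phi^{-1}=\sum_\alpha s^\alpha P_\alpha(s)$, with matrix polynomials $P_\alpha$ and finitely many $\alpha\le-1$ that are distinct modulo one. Then
$$
(\Phi^{-1})^{\sigma^j}=\sum_\alpha e^{2\pi ij\alpha}s^\alpha P_\alpha .
$$
Inverting a Vandermonde matrix shows that each $s^\alpha P_\alpha\Phi$ is bounded on the disc.

Take $g_\alpha$ of degree at most $p/4$ from part 2 of lemma 3, and put $Y=\sum_\alpha g_\alpha P_\alpha(s)$. Then
$$
Z=Y\Phi-I=\sum_\alpha(g_\alpha s^{-\alpha}-1)\,s^\alpha P_\alpha\Phi
$$
is bounded and analytic on the disc, with $\int\|Z\|^2d\mu=O(1/p)$. Its value $Z_0=\int Z\,d\mu$ at the origin is $O(p^{-1/2})$.

For large $p$, the trigonometric polynomial $W=Y^*FY$ has degree at most $p$. By (7) and the Cauchy–Schwarz inequality,
$$
\int\operatorname{tr}(WS)\,d\mu=\int\operatorname{tr}(FG)\,d\mu+2\operatorname{Re}\operatorname{tr}Z_0+O(1/p).
$$
By Jensen's formula for $\det(I+Z)$,
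$$
\int\log\det(WS)\,d\mu\ge\int\log\det(FG)\,d\mu+2\operatorname{Re}\operatorname{tr}Z_0-O(1/p).
$$
Lemma 1 and (7) now give $\ell_p\le\int\phi(F,G)\,d\mu+O(1/p)=O(1/p)$. This completes the proof of theorem 1. ∎
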